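# Which minimum does momentum SGD find? A volume law for non-convex objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable convergence theorems describe the endpoint of non-convex stochastic gradient descent (SGD) as a Gaussian mixture centered at the local minima, but they leave the mixture weights unknown. We compute the probability of each minimum, in every dimension, when the momentum is close to one. The iterates descend the merge tree of the objective. Wherever a well splits, they enter each part with probability proportional to its phase-space volume. When the effective step size does not vanish, we obtain a diffusion on the tree and a closed-form long-run law, for anisotropic, state-dependent and non-Gaussian noise. Formulas of this kind usually rest on an ergodic hypothesis that fails in general. We remove it in two ways. For non-separable objectives, it suffices to pause coordinates at random for a vanishing fraction of the time. For the unmodified algorithm, the formulas hold to any prescribed accuracy on a $C^1$-open and dense set of nearby objectives. As an application, duplicating the parameters $m$ times makes one paused run find a global minimum with limiting probability at least $1-Ce^{-cm}$.

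**Keywords:** Stochastic gradient descent (SGD); momentum; non-convex optimization; mixture weights; averaging

## 1. Introduction

Many estimation problems ask for a minimizer of
$$F(x)=\mathbb E_\xi[f(x,\xi)],\qquad x\in\mathbb R^d. \tag{1.1}$$
A standard method is SGD with momentum (m-SGD). Given i.i.d. samples $\xi_n$, it iterates
$$v_n=\beta v_{n-1}+\eta\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-v_n. \tag{1.2}$$

When $F$ is not convex, the minimum that the iterates reach is random. Bonnerjee et al. (2025) study decreasing step sizes and prove asymptotic normality conditionally on that minimum. They propose to run many chains, fit a Gaussian mixture to the endpoints, and keep the best cluster. Whether this finds the global minimum depends on the mixture weights, which a conditional limit theorem does not determine. They also observe that momentum inflates the local variance by $(1-\beta)^{-1}$, and read this as the price of better exploration. We ask what that exploration achieves: *with what probability does m-SGD select each minimum?*

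For fixed $\beta$ and small $\eta$, the iterates follow the gradient flow, so the initialization decides. The situation changes when $1-\beta\ll\sqrt\eta$. With $p=-v/\sqrt\eta$, the recursion then nearly conserves the energy
$$H(x,p)=F(x)+|p|^2/2 .$$
The iterates travel for a long time before friction confines them to one well. If they covered each energy surface uniformly, the weights could be computed. For $d\ge2$ they need not do so, and the predicted weights can be wrong (Appendix A).

We show that a very small disturbance restores the prediction. It can be a perturbation of the objective, or the following slight asynchrony.

> **Algorithm 1** m-SGD with random pauses
>
> **Require:** step size $\eta$, momentum $\beta$, round length $L$, pause probability $q\le1/2$.
>
> 1. At the start of each round, draw a diagonal matrix $M$ whose diagonal entries are independent, equal to $0$ with probability $q$ and to $1$ otherwise.
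> 2. For the $L$ steps of the round, set
> $$v_n=v_{n-1}+M\big(\eta\nabla f(x_{n-1},\xi_n)-(1-\beta)v_{n-1}\big),\qquad x_n=x_{n-1}-Mv_n .$$

A paused coordinate keeps its position and its momentum. The case $q=0$ is (1.2).

### 1.1. Our contribution

- **Mixture weights.** Suppose that a component of a sublevel set of $F$ splits at level $c$ into $C_1,\dots,C_k$. When $\eta/(1-\beta)\to0$, Algorithm 1 enters $C_i$ with limiting probability proportional to
$$\int_{C_i}(c-F(x))^{d/2}\,\mathrm dx. \tag{1.3}$$
The weight of a minimum is a product of such probabilities (Theorem 1). This yields a global optimization guarantee for a single run (Corollary 3).
- **Global dynamics and long-run law.** When $\eta/(1-\beta)\to\theta>0$, the limit is an explicit one-dimensional diffusion on a tree. Its stationary law has a closed form and depends on the noise covariance only through its trace (Theorem 4).
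- **The unmodified algorithm.** For (1.2) itself, the same laws hold to any prescribed accuracy on an open and dense set of small $C^1$ perturbations of $F$ (Theorem 9). The main step is a generic form of the ergodic hypothesis for Sobolev first integrals (Proposition 11).

### 1.2. Some Related Work

Conditional central limit theorems with several minima go back at least to Pelletier (1998). Local limit theorems with momentum appear in Gadat et al. (2018) and Li et al. (2024), and joint scalings of $\eta$ and $1-\beta$ in Cowsik et al. (2022). The constant-step Gaussian mixtures of Li and Wu (2026) take their weights from the invariant law itself. Azizian et al. (2024) describe the long-run law of SGD to logarithmic accuracy through a variational problem. Annealing selects global minima by injecting Gaussian noise; see Gelfand and Mitter (1991) and Wang and Zhu (2026).

In one degree of freedom, (1.3) is the classical capture probability of mechanics (Arnold, 1963; Neishtadt, 1991; Brin and Freidlin, 2000). The idea of deriving it from Liouville's theorem comes from that literature. Energy diffusion is due to Kramers (1940), and Freidlin and Weber (1998) proved its form on a graph. Extensions to higher dimension assume ergodicity (Anosov, 1960; Borkovec and Berne, 1985) or an added diffusion on the energy surfaces (Freidlin and Weber, 2004). The last paper is the closest predecessor of Theorem 4. De Luca and Silverstein (2022) use phase-space volumes in optimization under a mixing hypothesis. Generic smooth Hamiltonians, however, are not ergodic (Markus and Meyer, 1974).

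We borrow two further ideas. Random switching between conservative vector fields is a known source of ergodicity (Agazzi et al., 2023). Diffusions with a fast drift are governed by the Sobolev first integrals of that drift (Berestycki et al., 2005; Constantin et al., 2008).

### 1.3. Organization of the paper

Section 2 treats Algorithm 1, Section 3 treats the recursion (1.2), and Section 4 concludes. Appendix A gives an example. Appendices B and C contain the remaining proofs.

### 1.4. Notation

Put $h=\sqrt\eta$, $\delta=1-\beta$ and $\Delta=(1-q)L\delta$. The state is $Z_n=(x_n,-v_n/h)$. In slow time we write $Z(s)=(x(s),p(s))=Z_{L\lfloor s/\Delta\rfloor}$. The pairing $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to Lebesgue measure in $z=(x,p)$. We use the divergence-free vector fields
$$D_j=p_j\partial_{x_j}-\partial_jF\,\partial_{p_j},\qquad D_M=\sum_jM_{jj}D_j,\qquad D=D_I,\qquad R_{ij}=p_j\partial_{p_i}-p_i\partial_{p_j}.$$
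They act on bounded functions in the sense of distributions, and all of them annihilate $H$. A function is *radial* if it depends on $p$ only through $|p|$.

## 2. Convergence of m-SGD with pauses

**Assumption 2.1 (Landscape)** *$F$ is $C^\infty$, tends to $\infty$ at infinity, and has finitely many critical values $c_1<\dots<c_\nu$.*

Critical points may be degenerate or non-isolated. Every coercive polynomial qualifies.

**Assumption 2.2 (Gradient noise)** *The noise $g(x,\xi)=\nabla F(x)-\nabla f(x,\xi)$ is jointly measurable and centered, $\mathbb E|g(x,\xi)|^3$ is locally bounded, and $S(x)=\mathbb E[gg^\top]$ is continuous.*

**Assumption 2.3 (Non-separability)** *For almost every $x$, the graph on $\{1,\dots,d\}$ that joins $i\ne j$ when $\partial_i\partial_jF(x)\neq0$ is connected.*

For analytic $F$, this says exactly that $F$ is not a sum of functions of two disjoint groups of coordinates.

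**Assumption 2.4 (Scaling and initialization)** *$Z_0$ has a fixed density $\rho_0$, and $Z_0$, the samples and the masks $M$ are independent. As $\eta\to0$,*
$$\frac{\eta}{1-\beta}\to\theta\in[0,\infty),\qquad L\sqrt\eta\to0,\qquad \frac{1-\beta}{qL\eta}\to0. \tag{2.1}$$
*If $\theta>0$, then $\operatorname{tr}S>0$ everywhere. If $d=1$, we also allow $q=0$, $L=1$, with the last condition replaced by $1-\beta=o(\sqrt\eta)$.*

If $1-\beta=\eta^\gamma$ with $\gamma\in(1/2,1]$, then (2.1) can be met with $q\to0$.

**The merge tree.** Put $c_{\nu+1}=\infty$. An *edge* $e$ consists of an interval $I_e=(c_i,c_{i+1})$ and a connected component $C_e$ of $\{F<c_{i+1}\}$. Since $I_e$ contains no critical value, the gradient flow shows that $C_e\cap\{F<E\}$ is non-empty and connected for every $E\in I_e$. There are finitely many edges.

The *children* of $e$ are the edges $e'$ with $I_{e'}=(c_{i-1},c_i)$ and $C_{e'}\subset C_e$. They meet $e$ at a *junction* of level $c_i$. The *root* is the edge with $i=\nu$. An edge without children is a *leaf*, and its bottom $C_e\cap\{F=c_i\}$ is a compact set of local minima. Let $J_0$ be the collection of these bottoms. If the critical points are isolated, $J_0$ is the set of all local minima.

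Almost every $z$ belongs to exactly one edge, in the sense that $x\in C_e$ and $H(z)\in I_e$. A *tree function* is a function $u$ that equals $u_e(H(z))$ on each edge. We call it *continuous* if the functions $u_e$ are continuous and their limits agree at each junction. Define
$$U_e(E)=\{x\in C_e,\ H<E\},\qquad V_e(E)=\int_{U_e(E)}\mathrm dz,\qquad N_e(E)=\int_{U_e(E)}\operatorname{tr}S\,\mathrm dz .$$
Up to a dimensional constant, $V_e(E)=\int_{C_e}(E-F)_+^{d/2}\,\mathrm dx$. Both $V$ and $N$ are *additive*: at a junction, the value on the parent is the sum of the values on the children.

For a child $e'$ of $e$ at a junction of level $c$, put
$$\kappa(e')=V_{e'}(c)/V_e(c). \tag{2.2}$$
For $a\in J_0$, let $w_a(e)$ be the product of $\kappa(e')$ over the edges $e'\ne e$ on the descending path from $e$ to $a$. Set $w_a(e)=0$ if there is no such path. Finally, let $w_a=\mathbb E[w_a(e_0)]$, where $e_0$ is the edge of $Z_0$.

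**Theorem 1 (Volume law)** *Suppose that Assumptions 2.1–2.4 hold with $\theta=0$. For every $a\in J_0$ and all sufficiently small $r>0$,*
$$\lim_{s\to\infty}\ \limsup_{\eta\to0}\ \big|\mathbb P\big(\operatorname{dist}(x(s),a)<r\big)-w_a\big|=0. \tag{2.3}$$
*If $H(Z_0)>c_\nu$ almost surely, every $w_a$ is positive and depends on $F$ alone.*

**Remark 2** A quadratic well with minimum $a$ has volume proportional to $(c-F(a))^d/\sqrt{\det\nabla^2F(a)}$. Momentum therefore favors wells that are both deep and wide, and depth enters with the power $d$.

At a non-degenerate minimum, the run can be continued with small decreasing steps. The local results of Mertikopoulos et al. (2020) and Bonnerjee et al. (2025) then supply, under their hypotheses, the Gaussian components that go with these weights. By a union bound, in the limit (2.3), $\log(|J_0|/\varepsilon)/\min_aw_a$ independent chains find every minimum with probability at least $1-\varepsilon$.

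The exponent in (1.3) can be raised without changing any minimum or barrier. For $y=(y_1,\dots,y_m)\in(\mathbb R^d)^m$ with mean $\bar y$, and $Q=\gamma(I+\mathbf 1\mathbf 1^\top)$, let
$$f_m(y,\xi)=f(\bar y,\xi)+\tfrac12\sum_k(y_k-\bar y)^\top Q(y_k-\bar y).$$
A step on $f_m$ still uses one stochastic gradient of $f$.

**Corollary 3 (Global minimum)** *Suppose that Assumptions 2.1 and 2.2 hold. For all but countably many $\gamma>0$ and every $m\ge2$, run Algorithm 1 on $f_m$ under Assumption 2.4, with $\theta=0$ and initial energy above $c_\nu$. Then, for every $r>0$,*
$$\liminf_{s\to\infty}\ \liminf_{\eta\to0}\ \mathbb P\big(\operatorname{dist}(\bar y(s),\arg\min F)<r\big)\ge1-Ce^{-cm},$$
*where $C,c>0$ depend only on $F$.*

We now describe the limit for every $\theta$. Fix $\psi\in C_c(\mathbb R^{2d})$ and $\lambda>0$. A *solution of the tree equation* is a bounded tree function $u$, continuous if $\theta>0$, such that on every $I_e$
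$$(\lambda-d)\int_{U_e(E)}u\,\mathrm dz-\int_{U_e(E)}\psi\,\mathrm dz=-d\,V_e\,u_e+\frac\theta2N_e\,u_e'. \tag{2.4}$$
This is the integrated form of $(\lambda-\mathcal L)u=\bar\psi$, where
$$\mathcal Lu=\frac{1}{V'}\Big(-d\,V u'+\frac\theta2(Nu')'\Big),\qquad \bar\psi_e=\frac1{V_e'}\,\frac{\mathrm d}{\mathrm dE}\int_{U_e(E)}\psi\,\mathrm dz .$$
Thus $\mathcal L$ is the limiting generator, and $\bar\psi$ is the average of $\psi$ over a component of an energy surface.

**Theorem 4** *Suppose that Assumptions 2.1–2.4 hold, and let $\psi\in C_c(\mathbb R^{2d})$.*

*(a) Up to null sets, there is a unique bounded function $\varphi^\theta(s,z)$ whose Laplace transform in $s$ solves the tree equation for all $\lambda>0$ and is square integrable for $\lambda>d$. For all $0\le s_1<s_2$,*
$$\int_{s_1}^{s_2}\mathbb E\,\psi(Z(s))\,\mathrm ds\longrightarrow\int_{s_1}^{s_2}\langle\rho_0,\varphi^\theta(s,\cdot)\rangle\,\mathrm ds. \tag{2.5}$$

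*(b) Let $\theta>0$, and let $\pi$ be a positive continuous tree function with*
$$(\log\pi_e)'=-\frac{2d}{\theta}\,\frac{V_e}{N_e}. \tag{2.6}$$
*If $\pi$ is integrable, and is normalized to be a density, then*
$$\lim_{s\to\infty}\lim_{\eta\to0}\frac1s\int_0^s\mathbb E\,\psi(Z(t))\,\mathrm dt=\langle\pi,\psi\rangle .$$

**Remark 5** Equation (2.6) determines $\pi$ up to a constant factor. Each well has its own temperature, namely $\theta/(2d)$ times the average of $\operatorname{tr}S$ over $U_e(E)$. If $\operatorname{tr}S\equiv\sigma^2$, the long-run law of $x$ is the Gibbs law proportional to $\exp(-2dF/(\theta\sigma^2))$, however anisotropic the noise is.

### 2.1. Proof of Theorems 1 and 4

There are two difficulties.

- The frictionless motion may have conserved quantities other than the energy.
- The choice of well is made near saddles, where the motion may be chaotic and degenerate.

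We avoid following trajectories, and study $\varphi_k(z)=\mathbb E[\psi(Z_{kL})\mid Z_0=z]$ instead. Each step has a constant Jacobian, whatever the sample. Averaging over masks and samples can therefore dissipate only a bounded amount of the $L^2$ norm of $\varphi_k$, and this constrains every weak limit.

An *energy cutoff* is a function $\chi=b(H)\mathbf 1_{\{x\in C\}}$ with the following properties: $C$ is open, $b$ is smooth and vanishes above some level $E_1$, and $\overline C\cap\{F\le E_1\}$ is a compact subset of $C$. Such a function lies in $C_c^\infty$ and satisfies $D_j\chi=0$ for all $j$.

**Proposition 6** *Let $F$ be smooth and let Assumption 2.2 hold. Suppose that $\eta/\delta\to\theta$, $\delta=o(h)$ and $Lh\to0$. Let $\varphi$ be a weak-\* limit point in $L^\infty$ of $(s,z)\mapsto\varphi_{\lfloor s/\Delta\rfloor}(z)$. For $\omega\in L^1(0,\infty)$, write $\varphi^\omega=\int\omega(s)\varphi(s,\cdot)\,\mathrm ds$, and write $\hat\varphi_\lambda$ when $\omega(s)=e^{-\lambda s}$.*

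*(i) $\|\hat\varphi_\lambda\|_2\le\|\psi\|_2/(\lambda-d)$ for $\lambda>d$.*

*(ii) $D\varphi^\omega=0$. If $\delta=o(qL\eta)$, then $D_j\varphi^\omega=0$ for every $j$.*

*(iii) Let $\theta>0$ and $\omega\in C_c^1[0,\infty)$. There is $C=C(\omega,\psi,\theta,d)$ such that*
$$|\langle\varphi^\omega,\operatorname{div}_p(S\chi)\rangle|\le C\|S^{1/2}\chi\|_2\qquad\text{for all }\chi\in C_c^\infty(\mathbb R^{2d};\mathbb R^d). \tag{2.7}$$

*(iv) Suppose that $q=0$, or that $\hat\varphi_\lambda$ is radial and annihilated by every $D_j$. For each energy cutoff $\chi$,*
$$\langle\lambda\hat\varphi_\lambda-\psi,\chi\rangle=\Big\langle\hat\varphi_\lambda,\ \operatorname{div}_p(p\chi)+\frac\theta2\operatorname{tr}(S\nabla_p^2\chi)\Big\rangle. \tag{2.8}$$

*(v) If $\psi$ is an energy cutoff, then $\|\varphi_{k+1}-\varphi_k\|_1=O(\Delta)$, uniformly for bounded $k\Delta$.*

The proof is in Appendix B.1. The first difficulty is resolved by a commutator: advancing two coordinates in different orders rotates the momentum.

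**Lemma 7** *Let Assumption 2.1 hold and let $u$ be bounded. Then $u$ is a tree function in each of the following cases: (a) $u$ is radial and $Du=0$; (b) Assumption 2.3 holds and $D_ju=0$ for all $j$.*

**Proof** (a) On $\{p\ne0\}$, use the coordinates $(x,E,p/|p|)$ with $E=H$. Then $u=k(x,E)$, and $Du=0$ reads $p\cdot\nabla_xk=0$. Hence $\nabla_xk=0$. For $E_0\in I_e$, the set $C_e\cap\{F<E_0\}$ is connected, so $k$ does not depend on $x$ in this set when $E>E_0$. Varying $E_0$ proves the claim.

(b) If $d=1$, each regular energy curve is a single closed orbit of $D$, and the claim follows. If $d\ge2$, direct calculation gives
$$[D_i,D_j]=(\partial_i\partial_jF)\,R_{ij},\qquad i\ne j .$$
So, for almost every $x$, we have $R_{ij}u(x,\cdot)=0$ along the edges of a connected graph. These rotations generate $SO(d)$. Thus $u$ is radial, and (a) applies. ∎

The second difficulty needs no analysis of saddles. The cutoffs in (2.8) cover whole subtrees, so (2.8) already contains the branching rule. The next lemma is proved in Appendix B.2.

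**Lemma 8** *Let Assumptions 2.1 and 2.2 hold, with $\operatorname{tr}S>0$ if $\theta>0$.*

*(a) Suppose that $\varphi$ is bounded, every $\varphi^\omega$ is a tree function, (2.8) holds, and (2.7) holds if $\theta>0$. Then $\hat\varphi_\lambda$ solves the tree equation.*

*(b) The tree equation has at most one solution if $\theta=0$, and at most one square integrable solution if $\theta>0$.*

*(c) If $\theta>0$, every solution satisfies*
$$\frac\theta2\,\pi_eN_eu_e'(E)=\int_{U_e(E)}\pi\,(\lambda u-\psi)\,\mathrm dz. \tag{2.9}$$

**Proof of Theorem 4(a).** Condition (2.1) implies $\delta=o(h)$. Since $|\varphi_k|\le\sup|\psi|$, weak-\* limit points exist. By Proposition 6 and Lemmas 7 and 8, their Laplace transforms solve the tree equation and coincide for $\lambda>d$. So the limit point is unique. Testing against $\mathbf 1_{[s_1,s_2]}(s)\rho_0(z)$ gives (2.5). ∎

**Proof of Theorem 1.** Let $Y_s$ descend the tree from the position of $z$, as follows. Within an edge, its volume $V$ decays at exponential rate $d$. At a junction, it chooses the child $e'$ with probability $\kappa(e')$. Put $u=\mathbb E_z\int_0^\infty e^{-\lambda s}\bar\psi(Y_s)\,\mathrm ds$.

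Use $V$ as the coordinate on an edge. Then $\lambda u+d\,V\partial_Vu=\bar\psi$, that is,
$$(\lambda-d)u-\bar\psi=-d\,\partial_V(Vu).$$
By (2.2), $Vu$ is additive, and it vanishes at the bottom of each leaf. Integrating upward from the leaves gives (2.4) with $\theta=0$. Lemma 8(b) now yields $\varphi^0(s,z)=\mathbb E_z\bar\psi(Y_s)$.

For each $a\in J_0$, choose an energy cutoff $0\le\chi_a\le1$ on its leaf. Let it equal $1$ near $a\times\{0\}$ and be supported in $\{\operatorname{dist}(x,a)<r\}$. Approximate $\rho_0$ in $L^1$ by bounded functions. Proposition 6(v) then shows that $s\mapsto\mathbb E\chi_a(Z(s))$ is asymptotically equicontinuous. Hence (2.5) improves to
$$\mathbb E\chi_a(Z(s))\to\mathbb E\chi_a(Y_s)\quad\text{for every }s .$$
The right side tends to $w_a$ as $s\to\infty$. This gives the lower bound in (2.3). For small $r$ the events are disjoint, and $\sum_aw_a=1$, so the upper bound follows. ∎

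**Proof of Theorem 4(b).** Let $u$ be the Laplace transform of $\varphi^\theta$ at $\lambda>0$. We first show that $\langle\pi,\lambda u-\psi\rangle=0$.

Since $\pi$ decreases upward along the tree, $\pi V\le1$. On the root, therefore, $\pi\to0$ and
$$\int^\infty\frac{\mathrm dE}{\pi N}\ge\int^\infty\frac VN\,\mathrm dE=\infty ,$$
where the equality follows from (2.6). If $\langle\pi,\lambda u-\psi\rangle$ were non-zero, (2.9) would make $u$ unbounded. This proves the claim.

Next, $|\lambda u|\le\sup|\psi|$, and $V/N$ is bounded on bounded energy ranges. So (2.9) gives $|\lambda u'|=O(\lambda)$ on such ranges. By continuity at junctions, $\lambda u$ is asymptotically constant on bounded sets as $\lambda\to0$. By the first step, that constant is $\langle\pi,\psi\rangle$.

Thus the Abel means of $s\mapsto\langle\rho_0,\varphi^\theta(s,\cdot)\rangle$ converge to $\langle\pi,\psi\rangle$. For bounded functions, Abel convergence implies Cesàro convergence to the same limit (Feller, 1971, Section XIII.5). ∎

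**Proof of Corollary 3.** The objective $F_m=\mathbb Ef_m$ has the same critical values and merge tree as $F$. Its mixed derivative in coordinate $i$ of one copy and coordinate $j$ of another is $m^{-2}\partial_i\partial_jF(\bar y)-m^{-1}Q_{ij}$. A function has at most countably many level sets of positive measure. So $F_m$ satisfies Assumption 2.3 for all but countably many $\gamma$.

Integrating out the $(2m-1)d$ quadratic variables shows that the volumes for $F_m$ are proportional to $\int_{C_e}(E-F)_+^k\,\mathrm dx$, where $k=(2m-1)d/2$. Suppose that $C_e$ contains a global minimizer and that a child $C_{e'}$ does not. Choose $t$ with $\min F<t<t':=\min_{C_{e'}}F$. At the junction level $c$,
$$\kappa(e')\le\frac{\operatorname{Leb}(C_{e'})}{\operatorname{Leb}(C_e\cap\{F<t\})}\Big(\frac{c-t'}{c-t}\Big)^k .$$
Sum over the finitely many such $e'$ and apply Theorem 1. ∎

## 3. Analysis of m-SGD without pauses

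We return to (1.2), so that $q=0$ and $L=1$. Let $\mathcal W=C_c^\infty(\mathbb R^d)$, with the norm $\|W\|=\sup|W|+\sup|\nabla W|$. Write $Z^W=(x^W,p^W)$ for the iterates of (1.2) on the loss $f+W$, with $\eta=\theta(1-\beta)$. We say that a statement holds *for typical small $W$* if it holds on an open and dense subset of some ball $\{\|W\|<r_0\}$.

**Theorem 9** *Let $d\ge2$. Suppose that Assumptions 2.1 and 2.2 hold, that $S(x)\succ0$ for all $x$, and that $Z_0$ has a fixed density $\rho_0$. Then the function $\varphi^\theta$ described in Theorem 4(a) exists and is unique for each $\theta>0$. Fix $\varepsilon>0$.*

*(a) Let $\theta>0$, $\psi\in C_c(\mathbb R^{2d})$ and $0\le s_1<s_2$. For typical small $W$,*
$$\limsup_{\beta\to1}\Big|\int_{s_1}^{s_2}\big(\mathbb E\,\psi(Z^W(s))-\langle\rho_0,\varphi^\theta(s,\cdot)\rangle\big)\,\mathrm ds\Big|\le\varepsilon. \tag{3.1}$$

*(b) Fix a small $r>0$. Take $s$ sufficiently large, and then $\theta>0$ sufficiently small. Let $s_*$ be an independent time, uniform on $[s,2s]$. For typical small $W$,*
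$$\limsup_{\beta\to1}\ \max_{a\in J_0}\big|\mathbb P\big(\operatorname{dist}(x^W(s_*),a)<r\big)-w_a\big|\le\varepsilon .$$

**Remark 10** Assumption 2.3 is not needed here. The open dense set depends on the accuracy and on the other fixed parameters. It need not contain $W=0$, as Appendix A shows. The perturbations that prove density have small gradients but large Hessians, so they model small-scale roughness of the loss. We make no claim in the $C^2$ topology.

### 3.1. Key results for Theorem 9

Let $D^W$ be the field $D$ for the objective $F+W$. Without pauses, Proposition 6 still shows that weak limits are first integrals, meaning that $D^Wu=0$. By (2.7), the gradient noise also gives them one derivative in $p$, with a bound that does not depend on $W$. So we need only control first integrals with this regularity, which asks much less than ergodicity.

Let $\mathcal K_n$ be the set of functions $u$ that satisfy $|u|\le n$ and (2.7) with $C=n$. This set is weak-\* sequentially compact. Since $S\succ0$, the gradients $\nabla_pu$ of its elements are bounded in $L^2$ on each compact set.

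Fix a countable dense family $(\chi_i)$ in $C_c^\infty(\mathbb R^{2d})$. Let $\mathcal G_n$ be the set of $W\in\mathcal W$ for which every $u\in\mathcal K_n$ with $D^Wu=0$ satisfies
$$|\langle u,R_{1j}\chi_i\rangle|<1/n\qquad\text{for }2\le j\le d,\ i\le n. \tag{3.2}$$

**Proposition 11** *Each $\mathcal G_n$ is open and dense in $\mathcal W$.*

The proof, in Appendix C, places thin corrugated screens in the landscape. A screen of wavelength $\ell$ deflects a trajectory by about $K\ell$, with a sign that reverses every half wavelength. We can make $K$ large while keeping the gradient small. A Sobolev first integral must then be almost constant in the direction of the deflection. The mechanism resembles that of the standard map with a large parameter (Chirikov, 1979).

**Proof of Theorem 9.** Take any $W_n\in\mathcal G_n$ with $\|W_n\|<1/n$. Let $\varphi^{(n)}$ be a limit point from Proposition 6 for $F+W_n$, and let $\varphi$ be a weak-\* limit point of $\varphi^{(n)}$. We identify $\varphi$.

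Properties (i) and (iii) pass to the limit, because their constants do not depend on $W_n$. We have $D\varphi^\omega=0$, because $D^{W_n}\chi\to D\chi$ in $L^1$ for every test function $\chi$. Given an energy cutoff $b(H)\mathbf 1_C$, the function $b(H+W_n)\mathbf 1_C$ is an energy cutoff for $F+W_n$ when $n$ is large. These cutoffs converge in $L^1$ together with their $p$-derivatives, so (2.8) also passes to the limit.

For $\omega\in C_c^1[0,\infty)$, we have $(\varphi^{(n)})^\omega\in\mathcal K_n$ for large $n$. So (3.2) gives $R_{1j}\varphi^\omega=0$ for all $j$, and $\varphi^\omega$ is radial. This extends to all $\omega\in L^1$ by approximation. Lemmas 7(a) and 8 now show that $\varphi^\theta$ exists, is unique, and equals $\varphi$.

If (a) were false, each set $\mathcal G_n\cap\{\|W\|<1/n\}$ would contain some $W_n$ that violates (3.1). We could then choose $\varphi^{(n)}$ with error at least $\varepsilon$. This contradicts $\varphi=\varphi^\theta$.

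For (b), consider a weak-\* limit point of $\varphi^\theta$ as $\theta\to0$. Its time averages are tree functions, and it satisfies (2.8) with $\theta=0$. By Lemma 8, it equals $\mathbb E_z\bar\psi(Y_s)$. Take the cutoffs $\chi_a$ from the proof of Theorem 1, and put $\varepsilon'=\varepsilon/(3|J_0|)$. Choose $s$ so that $\mathbb E\chi_a(Y_{s_*})\ge w_a-\varepsilon'$ for all $a$. Then take $\theta$ small and apply (a) to each $\chi_a$. For typical small $W$, this gives
$$\liminf_{\beta\to1}\mathbb E\chi_a(Z^W(s_*))\ge w_a-3\varepsilon'\qquad\text{for all }a .$$
The upper bounds follow from $\sum_aw_a=1$. ∎

## 4. Conclusion

With momentum close to one, and a slight disturbance of the algorithm or the objective, the global behavior of m-SGD reduces to a process on a tree. Two integrals over each well determine the selection probabilities and the long-run law. These are limit theorems in fixed dimension, with a random initial position and velocity. They give no rates, so Corollary 3 is not a complexity bound. We leave rates, deterministic initialization, and smoother versions of Proposition 11 open.

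## Appendix A. Example: a rotated double well

Let $d=2$, $t=(x_1+x_2)/\sqrt2$ and $y=(x_1-x_2)/\sqrt2$. Take
$$F=(t^2-1)^2+y^2/2,\qquad f=F-\xi^\top x,\qquad \xi\sim N(0,I_2).$$
The critical values are $0$ and $1$, and $\partial_1\partial_2F=(12t^2-5)/2$. So Assumptions 2.1–2.3 hold. Let $\rho_0$ be supported in
$$\{t>0,\ (t^2-1)^2+p_t^2/2<1,\ H>1\}.$$

With pauses, Theorem 1 gives each minimum the weight $1/2$. Without pauses, $(t,p_t)$ is an autonomous one-dimensional m-SGD chain that starts below its barrier. Theorem 1 with $d=1$ gives the well $t>0$ the weight $1$. By continuity of $\varphi^\theta$ at $\theta=0$, this weight stays near $1$ for fixed $s$ and small $\theta$. Hence pauses and genericity cannot both be dropped.

## Appendix B. Auxiliary results for Section 2

### B.1. Proof of Proposition 6

**One step.** With mask $M$, a step is the map $T=T_0\circ T_1$, where
$$T_1(x,p)=\big(x,\ (I-\delta M)p+hMg(x,\xi)\big),$$
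$$T_0(x,p)=(x+hMp',\ p'),\qquad p'=p-hM\nabla F(x).$$
Both maps are bijections. By Fubini's theorem, $T_0$ preserves Lebesgue measure and $T_1$ multiplies it by $\beta^{\operatorname{tr}M}$.

Put $P_Mu=\mathbb E_\xi[u\circ T]$, so that $\varphi_{k+1}=\mathbb E_M[P_M^L\varphi_k]$. The adjoint $P_M^*\chi=\beta^{-\operatorname{tr}M}\mathbb E_\xi[\chi\circ T^{-1}]$ is a contraction on $L^1$. For $\chi\in C_c^\infty$,
$$P_M^*\chi=\big[\mathbb E_\xi\,\chi_\delta(x,p-hMg(x,\xi))\big]\circ T_0^{-1},\qquad \chi_\delta(x,p)=\beta^{-\operatorname{tr}M}\chi\big(x,(I-\delta M)^{-1}p\big).$$

Inside the brackets, only $x$ in a fixed compact set contributes. For each such $x$, expand the translation in $p$ to second order in $L^1(\mathrm dp)$. The linear term has mean zero, and the remainder is $O(h^3\mathbb E|g|^3)=o(\delta)$. Also, $G\circ T_0^{-1}\to G$ in $L^1$ for every $G\in L^1$. Hence, in $L^1$,
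$$P_M^*\chi=\chi\circ T_0^{-1}+\delta\operatorname{div}_p(Mp\chi)+\frac\eta2\operatorname{tr}(MSM\nabla_p^2\chi)+o(\delta). \tag{B.1}$$
In particular, $P_M^*\chi=\chi-hD_M\chi+o(h)$. Since $Lh\to0$, telescoping and the density of $C_c^\infty$ give
$$\max_{l\le L}\|(P_M^*)^lG-G\|_1\to0\qquad\text{for every }G\in L^1. \tag{B.2}$$
Telescoping once more gives
$$(P_M^*)^L\chi-\chi=-Lh\,(D_M\chi+o(1))\quad\text{in }L^1. \tag{B.3}$$
Because $|\varphi_k|\le\sup|\psi|$, these errors are uniform in $k$ when paired with $\varphi_k$.

**Dissipation.** For $u\in L^2$,
$$\|P_Mu\|_2^2+\mathbb E_\xi\|u\circ T-P_Mu\|_2^2=\beta^{-\operatorname{tr}M}\|u\|_2^2 .$$
Let $\mathcal E_{k,l}$ be the second term on the left when $M=I$ and $u=P_I^l\varphi_k$. Iterate the identity over a round and average over $M$. Since $\mathbb P(M=I)\ge2^{-d}$,
$$\|\varphi_{k+1}\|_2^2+\mathbb E_M\|P_M^L\varphi_k-\varphi_{k+1}\|_2^2+2^{-d}\sum_{l<L}\mathcal E_{k,l}\le\beta^{-dL}\|\varphi_k\|_2^2 .$$
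Since $L\delta\le2\Delta$, this gives $\|\varphi_k\|_2\le e^{(d+o(1))k\Delta}\|\psi\|_2$, which proves (i). Summing over $k\Delta\le s_0$ also gives
$$\sum_k\mathbb E_M\|P_M^L\varphi_k-\varphi_{k+1}\|_2^2+\sum_{k,l}\mathcal E_{k,l}\le C(s_0,d)\|\psi\|_2^2. \tag{B.4}$$

**Proof of (ii).** It suffices to take $\omega\in C_c^1[0,\infty)$. By (B.3),
$$\langle\varphi_{k+1}-\varphi_k,\chi\rangle=-Lh\big((1-q)\langle\varphi_k,D\chi\rangle+o(1)\big).$$
Multiply by $\Delta\,\omega(k\Delta)/(Lh)$ and sum by parts. The left side is $O(\delta/h)\to0$, so $\langle\varphi^\omega,D\chi\rangle=0$.

Let $M_j$ be the mask that pauses only coordinate $j$. Both $I$ and $M_j$ have probability at least $2^{-d}q$. So (B.4) yields $\sum_k\|(P_I^L-P_{M_j}^L)\varphi_k\|_2^2\le C/q$. By (B.3),
$$\langle(P_I^L-P_{M_j}^L)\varphi_k,\chi\rangle=-Lh\big(\langle\varphi_k,D_j\chi\rangle+o(1)\big).$$
The Cauchy–Schwarz inequality over the $O(1/\Delta)$ rounds now gives
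$$\Big|\sum_k\Delta\,\omega(k\Delta)\langle\varphi_k,D_j\chi\rangle\Big|\le\frac{C}{Lh}\sqrt{\frac\Delta q}+o(1)\le C\sqrt{\frac{\delta}{qL\eta}}+o(1).$$
This tends to zero when $\delta=o(qL\eta)$.

**Proof of (iii).** Take $M=I$ and a vector-valued $\chi$. Expanding the translation in $p$ to first order, we obtain
$$\beta^{-d}\,\mathbb E_\xi\big[(g\cdot\chi)\circ T^{-1}\big]=-h\operatorname{div}_p(S\chi)+o(h)\quad\text{in }L^1 .$$
Let $u=P_I^l\varphi_k$. Since $g$ is centered,
$$|\mathbb E_\xi\langle u\circ T,g\cdot\chi\rangle|=|\mathbb E_\xi\langle u\circ T-P_Iu,\ g\cdot\chi\rangle|\le\mathcal E_{k,l}^{1/2}\|S^{1/2}\chi\|_2 .$$
Together with (B.2), these two displays give
$$|\langle\varphi_k,\operatorname{div}_p(S\chi)\rangle|\le h^{-1}\mathcal E_{k,l}^{1/2}\|S^{1/2}\chi\|_2+o(1).$$
Multiply by $(1-q)\delta\,|\omega(k\Delta)|$ and sum over the $O(1/\delta)$ pairs $(k,l)$. By (B.4) and Cauchy–Schwarz, the total is at most $C\sqrt{\delta/\eta}\,\|S^{1/2}\chi\|_2+o(1)$. Here $C$ depends only on $\omega$, $\psi$ and $d$, which proves (2.7).

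**Proof of (iv).** Taylor expansion gives $H\circ T_0^{\pm1}=H\pm\frac\eta2D_M^2F+O(h^3)$ on compact sets. For an energy cutoff $\chi$, it follows that
$$\chi\circ T_0^{\pm1}=\chi\pm\frac\eta2D_M\big(b'(H)\mathbf 1_C\,D_MF\big)+O(h^3)\quad\text{in }L^1. \tag{B.5}$$
By (B.1) and (B.2), $(P_M^*)^L\chi-\chi=L\delta\,(G_M+o(1))$, where
$$G_M=\operatorname{div}_p(Mp\chi)+\frac\theta2\operatorname{tr}(MSM\nabla_p^2\chi)-\frac\theta2D_M\big(b'(H)\mathbf 1_C\,D_MF\big).$$
Pair this with $e^{-\lambda k\Delta}\varphi_k$, average over $M$, and sum over $k$. The result is
$$\langle\lambda\hat\varphi_\lambda-\psi,\chi\rangle=(1-q)^{-1}\,\mathbb E_M\langle\hat\varphi_\lambda,G_M\rangle+o(1).$$

The last term of $G_M$ contributes nothing, because $D_M\hat\varphi_\lambda=0$. If $q=0$, we are done. Otherwise $\hat\varphi_\lambda$ and $\chi$ are both radial, so the middle term depends on $MSM$ only through its trace. Now (2.8) follows from $\mathbb EM=(1-q)I$ and $\mathbb E\operatorname{tr}(MSM)=(1-q)\operatorname{tr}S$.

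**Proof of (v).** The expansion that gave (B.1), applied to $T_1$, shows that $\mathbb E_\xi[\psi\circ T_1]=\psi+O(\delta)$ in $L^1$. With (B.5), this gives $\|P_M\psi-\psi\|_1=O(\delta)$. The operator $P_M$ has norm at most $\beta^{-d}$ on $L^1$. Therefore
$$\|\varphi_{k+1}-\varphi_k\|_1\le\beta^{-dL(k+1)}\,O(L\delta),$$
which proves (v). ∎

### B.2. Proof of Lemma 8

Let $C$ be open, let $A(x)$ be a continuous matrix field, and let $k$ be bounded with compact support. Writing $k(H)p=-\nabla_p\int_H^\infty k$ and integrating by parts gives
$$\int_{x\in C}k(H)\,p^\top Ap\,\mathrm dz=\int k(E)\Big(\int_{x\in C,\,H<E}\operatorname{tr}A\,\mathrm dz\Big)\mathrm dE. \tag{B.6}$$

**(a)** Put $u=\hat\varphi_\lambda$. In (2.8), take $\chi=b(H)\mathbf 1_{C_e}$ with an arbitrary $b'\in C_c^\infty(I_e)$. For $x\in C_e$,
$$\operatorname{div}_p(p\chi)=d\,\chi+b'|p|^2,\qquad \operatorname{tr}(S\nabla_p^2\chi)=b'\operatorname{tr}S+b''\,p^\top Sp .$$
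By (B.6), equation (2.8) becomes
$$-\int b'(E)\int_{U_e(E)}\big((\lambda-d)u-\psi\big)\,\mathrm dz\,\mathrm dE=\int u_e\Big(d\,V_e\,b'+\frac\theta2(N_eb')'\Big)\mathrm dE .$$
This is (2.4) in the sense of distributions. If $\theta>0$, it implies that $u_e$ is $C^1$ on $I_e$.

It remains to prove continuity, for $\theta>0$, at a junction of level $c$ between $e$ and a child $e'$. Choose a non-zero $\zeta\ge0$ in $C_c^\infty(C_{e'})$. Choose a small interval $J$ around $c$ that lies strictly above $\max_{\operatorname{supp}\zeta}F$. Let $\omega\in C_c^1[0,\infty)$. For $x\in\operatorname{supp}\zeta$ and $H\in J$, we have $\varphi^\omega=k(H)$, where $k$ is the profile on $e'$ below $c$ and the profile on $e$ above $c$.

Apply (2.7) to $\chi=\zeta(x)b(H)p$, with $b\in C_c^\infty(J)$. By (B.6),
$$\Big|\int_Jk\,(N_\zeta b)'\,\mathrm dE\Big|\le C\|b\|_{L^2(J)},\qquad N_\zeta(E)=\int_{H<E}\zeta\operatorname{tr}S\,\mathrm dz .$$
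The function $N_\zeta$ is smooth and bounded away from zero on $J$. So $k'\in L^2(J)$, and $k$ is continuous at $c$. Finally, $\hat\varphi_\lambda$ is a uniform limit of such functions $\varphi^\omega$.

**(c)** By (2.4) and the continuity of $u$, the flux $Nu'$ is additive and vanishes at the bottom of each leaf. Differentiating (2.4) and using (2.6) gives
$$\frac\theta2(\pi Nu')'=\pi V'(\lambda u-\bar\psi). \tag{B.7}$$
The function $\pi$ is bounded, since $V/N$ is bounded on bounded energy ranges. Integrating (B.7) upward from the leaves gives (2.9).

**(b)** By linearity, take $\psi=0$.

Let $\theta=0$. Then (2.4) forces $u_e=\alpha_eV_e^{-\lambda/d}$ on each edge, for some constant $\alpha_e$. On a leaf, boundedness gives $\alpha_e=0$. If $u$ vanishes on all descendants of a non-leaf $e$, then (2.4) at the lower end of $e$ gives $\alpha_e=0$. By induction, $u=0$.

Let $\theta>0$. The function $\pi Nuu'$ is additive and vanishes at the bottom of each leaf. By (B.7), its derivative is
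$$(2\lambda/\theta)\,\pi V'u^2+\pi N(u')^2\ge0 .$$
If $u\not\equiv0$, then $uu'>0$ at all large energies on the root. So $|u|$ is eventually positive and increasing, which contradicts $u\in L^2$. ∎

## Appendix C. Proof of Proposition 11

Let $\mathcal B$ be the set of $u\in\mathcal K_n$ that violate (3.2). It is weak-\* sequentially compact. If $W_m\to W$, $u_m\in\mathcal B$ and $D^{W_m}u_m=0$, then any limit point $u$ lies in $\mathcal B$ and satisfies $D^Wu=0$. So the complement of $\mathcal G_n$ is closed.

The proof of density uses only the smoothness of $F$. After replacing $F$ by $F+W_0$, it therefore suffices to show that $\mathcal G_n$ meets every ball $\{\|W\|<r_0\}$. Suppose that it misses one. Then every $W$ in that ball has a first integral in $\mathcal B$.

Choose $R$ so that $\chi_1,\dots,\chi_n$ are supported in $\{|x|<R\}$. We will find $u\in\mathcal B$ with $R_{1j}u=0$ on this set for all $j$. This contradicts the definition of $\mathcal B$.

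**Step 1: the screens.** For each $K\ge1$, there is $k\in C_c^\infty(\mathbb R;\mathbb C)$ such that
$$\sup|k|+\sup|k'|\le r_0/4,\qquad |\hat k(t)|\ge K\ \text{ for }|t|\le K, \tag{C.1}$$
where $\hat k(t)=\int k(\sigma)e^{\mathrm it\sigma}\mathrm d\sigma$. To see this, take a Schwartz function whose transform has modulus at least $2K$ on $[-K,K]$. Multiply the transform by $e^{\mathrm i\Lambda t^2}$. This convolves the function with a kernel of constant modulus $O(\Lambda^{-1/2})$, so the function and its derivative become uniformly small as $\Lambda\to\infty$. A distant smooth cutoff then gives (C.1). Let $\operatorname{supp}k\subset[-A,A]$.

Fix a finite set $\mathcal T\subset\mathbb R$, and a label $j(\tau)\in\{2,\dots,d\}$ for each $\tau\in\mathcal T$. Let $\zeta\in C_c^\infty(\mathbb R^d;[0,1])$ equal $1$ on $\{|x|<R+1\}$, and put
$$W_\ell(x)=\ell\,\zeta(x)\sum_{\tau\in\mathcal T}\operatorname{Re}\Big[k\Big(\frac{x_1-\tau}\ell\Big)e^{\mathrm ix_{j(\tau)}/\ell}\Big].$$
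For small $\ell$, the summands have disjoint supports and $\|W_\ell\|<r_0$. Choose $u_\ell\in\mathcal B$ with $D^{W_\ell}u_\ell=0$. Along a sequence $\ell\to0$, we have $u_\ell\to u\in\mathcal B$ in the weak-\* sense. Since $\nabla W_\ell\to0$ in $L^1(\mathbb R^d)$, the limit satisfies $Du=0$.

**Step 2: traces.** Fix $\tau\in\mathcal T$ and put $j=j(\tau)$. Fix a point with $x_1=\tau$, $|x|<R$ and $p_1\ne0$. Near it, use the coordinates $x_1$ and $y=(x',p',E)$. Here primes omit the first coordinate, and $E$ is the energy for $F+W_\ell$. With $x_1$ as time, the trajectories satisfy
$$\frac{\mathrm dx'}{\mathrm dx_1}=\frac{p'}{p_1},\qquad \frac{\mathrm dp'}{\mathrm dx_1}=-\frac{\nabla_{x'}(F+W_\ell)}{p_1},\qquad \frac{\mathrm dE}{\mathrm dx_1}=0, \tag{C.2}$$
where $p_1^2=2(E-F-W_\ell)-|p'|^2$. This system is Hamiltonian, with Hamiltonian $-p_1$. Its transition maps therefore preserve $\mathrm dy$.

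In a flow box, a first integral has a version that is constant along trajectories. So it has a trace $u(x_1,\cdot)$ on every section. For a fixed vector field, the trace depends weakly continuously on $x_1$ and on the first integral.

Let $u_\ell^\pm$ be the traces of $u_\ell$ on the sections $x_1=\tau\pm A\ell$. Just outside the screen, $u_\ell$ is a first integral of the fixed field $D$. Hence $u_\ell^\pm\to u(\tau,\cdot)$ weakly.

**Step 3: regularity of the traces.** We claim that there are a ball $\mathcal O$ around the chosen value of $y$ and a constant $C_1$, both independent of $k$, such that
$$\|\nabla_yu_\ell^\pm\|_{L^2(\mathcal O)}\le C_1\quad\text{for all small }\ell. \tag{C.3}$$

Take a small flow box for $D$ over $|x_1-\tau|\le5t$ that avoids the other screens, and let $A\ell<t$. Derivatives in $(p',E)$ are bounded combinations of derivatives in $p$. Since $u_\ell\in\mathcal K_n$, Chebyshev's inequality provides $t_1\in[t,2t]$ and $t_2\in[3t,4t]$ such that the traces at $\tau+t_1$ and $\tau+t_2$ have $(p',E)$-derivatives bounded in $L^2$.

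The transition map from the second of these sections to the first satisfies
$$\frac{\partial x'}{\partial p'}=\frac{t_1-t_2}{p_1}\Big(I+\frac{p'p'^\top}{p_1^2}\Big)+O(t^2).$$
For a fixed small $t$, this matrix has a uniformly bounded inverse. The chain rule therefore expresses the $x'$-derivatives of the first trace through the $p'$-derivatives of the two traces. Transporting to $\tau+A\ell$ by the flow of $D$ proves (C.3) for $u_\ell^+$. The same argument on the other side of the screen proves it for $u_\ell^-$.

**Step 4: crossing the screen.** Let $\Psi_\ell$ be the transition map from $\tau-A\ell$ to $\tau+A\ell$. Then $u_\ell^+\circ\Psi_\ell=u_\ell^-$.

During the crossing, $p$ changes by $O(\ell)$. So at $x_1=\tau+\sigma\ell$, the phase $x_j/\ell$ has advanced by $(\sigma+A)p_j/p_1+O(\ell)$. Integrating (C.2) gives, uniformly on $\mathcal O$,
$$\Psi_\ell(y)=y+\ell\,b(y)+\ell\operatorname{Re}\big[\Gamma(y)e^{\mathrm ix_j/\ell}\big]\mathbf e+O(\ell^2). \tag{C.4}$$
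Here $\mathbf e$ is the unit vector of the coordinate $p_j$, and
$$b=\frac{2A}{p_1}\big(p',-\nabla_{x'}F,0\big),\qquad \Gamma=-\frac{\mathrm i}{p_1}\,e^{\mathrm iAp_j/p_1}\,\hat k(p_j/p_1).$$
These functions are evaluated at $x_1=\tau$ with $W=0$, so they are smooth and do not depend on $\ell$. The error term may depend on $k$.

**Step 5: the deflection controls a derivative.** Let $\mathcal O'$ be the ball concentric with $\mathcal O$ and of half its radius. We show that
$$\|\Gamma\,\partial_{\mathbf e}u(\tau,\cdot)\|_{L^2(\mathcal O')}\le CC_1. \tag{C.5}$$
In this step, $C$ depends only on $d$, and $\ell$ is small depending on $k$.

Let $\bar u^\pm$ be the mollifications of $u_\ell^\pm$ at scale $\ell$. Let $G^\pm(y)^2$ be the average of $|\nabla u_\ell^\pm|^2$ over the ball of radius $8\ell$ around $y$. On any fixed smaller ball inside $\mathcal O$, (C.3) gives $\|G^\pm\|_2\le C_1$ and $\|\bar u^\pm-u_\ell^\pm\|_2\le CC_1\ell$. Moreover,
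$$|\bar u^\pm(\tilde y)-\bar u^\pm(y)|\le C\ell\,G^\pm(y)\quad\text{if }|\tilde y-y|\le7\ell. \tag{C.6}$$
Since $\Psi_\ell$ preserves measure, the residual $\varrho=\bar u^+\circ\Psi_\ell-\bar u^-$ has $L^2$ norm at most $CC_1\ell$ on such balls.

For $\vartheta\in\mathbb R/2\pi\mathbb Z$, freeze the phase in (C.4) by setting
$$\Psi^\vartheta(y)=y+\ell\big(b(y)+\operatorname{Re}[\Gamma(y)e^{\mathrm i\vartheta}]\,\mathbf e\big).$$
Obtain $y_\vartheta$ from $y$ by increasing $x_j$ by less than $2\pi\ell$, until $x_j/\ell\equiv\vartheta$. Then (C.4) gives $|\Psi_\ell(y_\vartheta)-\Psi^\vartheta(y)|\le7\ell$. By (C.6),
$$|\bar u^+(\Psi^\vartheta y)-\bar u^-(y)|\le C\ell\,G^+(\Psi^\vartheta y)+|\varrho(y_\vartheta)|+C\ell\,G^-(y).$$
The map $\Psi^\vartheta$ tends to the identity in $C^1$. Averaging $|\varrho(y_\vartheta)|^2$ over $\vartheta$ is the same as averaging $|\varrho|^2$ over translations in $x_j$. Therefore
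$$\int_0^{2\pi}\|\bar u^+\circ\Psi^\vartheta-\bar u^-\|_{L^2(\mathcal O')}^2\,\mathrm d\vartheta\le CC_1^2\ell^2. \tag{C.7}$$

The functions $\bar u^+$ are uniformly bounded and converge weakly to $u(\tau,\cdot)$. Changing variables against a test function shows that
$$\ell^{-1}\big(\bar u^+\circ\Psi^\vartheta-\bar u^+\circ\Psi^{\vartheta+\pi}\big)\to2\operatorname{Re}[\Gamma e^{\mathrm i\vartheta}]\,\partial_{\mathbf e}u(\tau,\cdot)$$
in the sense of distributions. By (C.7), weak lower semicontinuity and Fatou's lemma, we obtain $4\pi\|\Gamma\,\partial_{\mathbf e}u(\tau,\cdot)\|^2_{L^2(\mathcal O')}\le CC_1^2$. This proves (C.5).

**Step 6: conclusion.** For large $K$, (C.1) gives $|\Gamma|\ge K/|p_1|$ on $\mathcal O'$. Neither $\mathcal O'$ nor $C_1$ depends on $K$. Let $K\to\infty$ and take a weak-\* limit point. We obtain $u_{\mathcal T}\in\mathcal B$ with $Du_{\mathcal T}=0$. For each $\tau\in\mathcal T$, its trace on $x_1=\tau$ has zero derivative in $p_{j(\tau)}$ at fixed energy, wherever $|x|<R$ and $p_1\ne0$.

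Now let $\mathcal T$ increase to a countable set in which each label occurs on a dense subset of $\mathbb R$. Take one more limit point $u\in\mathcal B$. Traces are weakly continuous in $x_1$, so these derivatives of $u$ vanish on every section and for every $j$. At fixed energy,
$$\partial_{\mathbf e}=\partial_{p_j}-\frac{p_j}{p_1}\partial_{p_1}=-\frac1{p_1}R_{1j}.$$
Thus $R_{1j}u=0$ on $\{|x|<R,\ p_1\ne0\}$. Since $\nabla_pu\in L^2_{\mathrm{loc}}$, the identity holds on all of $\{|x|<R\}$. This is the required contradiction. ∎
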